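# Lossless dependent rounding for partition systems with knapsack constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding algorithms for clustering must respect knapsack and partition constraints while keeping their choices nearly independent. Known algorithms trade one goal against the other: the number of items left unrounded, or bought over budget, grows as the permitted error goes to zero. We show that this trade-off disappears once the surplus items are counted as part of the solution. For every partition system with $m$ linear constraints, there is a random set which has at most $m$ surplus items, supports a feasible fractional solution, and hits *every* set at least as often as independent selection does. It can be sampled in polynomial time, up to an exponentially small error. One consequence is a polynomial-time algorithm for knapsack center giving each client the optimal expected ratio $1+2/e$, with no budget violation.

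The main tool is a product inequality for the Wachspress coordinates of a polytope. It also applies to matroid constraints.

## 1 Introduction

Many clustering algorithms end with the same rounding task. A linear program (LP) has opened facilities fractionally, the facilities have been grouped into blocks, and one facility must be opened in each block while $m$ budgets are respected. A client is served well if some facility near it is opened. So the analysis comes down to bounding the probability that the solution misses a given set.

Harris, Pensyl, Srinivasan and Trinh [10] abstract this task as a *knapsack-partition system*. This consists of a partition $\mathcal G$ of a set $U$ of items into blocks, a real $m\times|U|$ matrix $M$, and a vector $y\in[0,1]^U$ with $y(G)=1$ for each block $G$. The benchmark is *independent selection*, which draws one item from each block, independently and according to $y$. It misses a set $W\subseteq U$ with probability
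$$Q(W,y)=\prod_{G\in\mathcal G}\bigl(1-y(W\cap G)\bigr),$$
but it can overspend a budget by about $\sqrt{|\mathcal G|}$ items.

At the other extreme, a basic solution of the LP preserves $My$ exactly and uses at most $|\mathcal G|+m$ items. This is the Shapley–Folkman lemma [15]. It says nothing about which sets are hit.

### 1.1 Dependent rounding without loss

The KPR algorithm of [10] interpolates between these extremes. It returns an unbiased vector $\tilde Y$ which satisfies all the constraints, has at most $2t$ fractional entries, and obeys
$$\mathbb E[Q(W,\tilde Y)]\le Q(W,y)+O(m^2/t).$$
Earlier, Byrka et al. [2] obtained near-independence on small sets under a single constraint. Bansal's sub-isotropic rounding [1] allows general linear constraints and retains tail bounds up to a constant factor in the exponent. For sign vectors, Ercan [5] recently showed that coming within a factor $1+\epsilon$ of the Gaussian convex-order bound for independent signs costs discrepancy $\Theta(\epsilon^{-1/2})$.

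Each of these results loses something against independence. If exactly one item is chosen per block, a loss is forced. Indeed, by letting $W$ be the complement of an outcome, one sees that the only such distribution which misses every $W$ with probability at most $Q(W,y)$ is independent selection itself.

However, a solution which exceeds its budgets by a few items may as well use those items to serve clients. This suggests a question which does not seem to have been asked: *can a number of surplus items depending only on $m$ pay for all the correlation that the constraints create, for all sets $W$ at once?* We show that it can, and that the $m$ items already required by the Shapley–Folkman lemma are enough.

**Theorem 1.1.** *For every knapsack-partition system there is a random pair $(\tilde Y,S)$, with $\tilde Y\in[0,1]^U$ and $S\subseteq U$, such that:*

- **(L1)** $\Pr(S\cap W=\emptyset)\le Q(W,y)$ *for every* $W\subseteq U$;
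- **(L2)** $\mathbb E[\tilde Y]=y$;
- **(L3)** $M\tilde Y=My$, *and* $\tilde Y(G)=1$ *for every* $G\in\mathcal G$;
- **(L4)** $S$ *contains the support of* $\tilde Y$, *and* $|S|\le|\mathcal G|+m$.

*For rational input and $\epsilon\in(0,1)$, there is an algorithm which outputs each pair with probability within a factor $1\pm\epsilon$ of the correct one. Its runtime is polynomial in the input size and $\log(1/\epsilon)$.*

Here $m$ need not be constant, and the entries of $M$ may have any sign and size. The bound in (L4) is best possible: take $m$ two-item blocks with $y\equiv 1/2$, and let the rows of $M$ determine $y$. The set $S$ is a basis of the LP, so it equals the support of $\tilde Y$ unless the LP is degenerate.

Property (L1) does not come from a coupling. In general $S$ cannot contain an independent selection, because the latter overspends by too much.

The distribution itself is classical. If $A$ is the constraint matrix, a feasible basis $S$ gets probability proportional to $|\det A_S|\prod_{i\in S}y_i$. These are the *Wachspress coordinates* of $y$, which originate in finite elements and geometric modeling [17, 18, 11]. Niazadeh, Paes Leme and Schneider [14] use the same determinantal weights to build Bernoulli factories. Property (L2) is known from these works. Our contribution is (L1) and its consequences.

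### 1.2 Additive pseudo-solutions

Suppose that $M$ is non-negative and $My\le\vec 1$. Following [10], a set is a *$q$-additive pseudo-solution* if each of the $m$ budgets can be met by deleting at most $q$ of its items. KPR followed by independent selection gives such a set with $q=\tilde O(m/\sqrt\gamma)$, when an additive error $\gamma$ is allowed in (L1). We find the right order of $q$ when no error is allowed.

**Theorem 1.2.** *The set $S$ of Theorem 1.1 is always an $m$-additive pseudo-solution. Conversely, for each $m$ there is a system in which any random $q$-additive pseudo-solution satisfying (L1) has $q\ge(m-2)/4$. This holds even if (L1) is required only for $|W|=2$.*

### 1.3 Clustering results

Let $\mathcal F$ be a set of facilities and $\mathcal C$ a set of clients, with a metric $d$ and $n=|\mathcal F\cup\mathcal C|\ge2$. Given a non-negative matrix $M$, a set $\mathcal S\subseteq\mathcal F$ is feasible if $M(\mathcal S)\le\vec1$. Among feasible sets, *knapsack center* minimizes $\max_j d(j,\mathcal S)$ and *knapsack median* minimizes $\sum_j d(j,\mathcal S)$.

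**Theorem 1.3.** *For knapsack center, there are polynomial-time algorithms which return a random set $\mathcal S$ such that each client $j$ has $d(j,\mathcal S)\le3\cdot\mathrm{OPT}$ always, and*
$$\mathbb E[d(j,\mathcal S)]\le(1+2/e)\cdot\mathrm{OPT}.$$

*(a) For any $m$, the set $\mathcal S$ can be made an $m$-additive pseudo-solution.*

*(b) For $m=1$, the set $\mathcal S$ can be made feasible.*

The algorithms of [10] reach ratio $1+2/e+\gamma$. In case (a) they need additive violation $\tilde O(m/\sqrt\gamma)$, or else time $n^{\tilde O(m^2/\gamma)}$ for violation $\tilde O(\sqrt m)$. In case (b) they need time $n^{\tilde O(1/\gamma)}$. The constant $1+2/e$ is optimal under standard complexity assumptions, even for unit weights [9].

**Theorem 1.4.** *For knapsack median and $\gamma\in(0,1)$, there is an algorithm which returns a $2m$-additive pseudo-solution with expected cost at most $(3.25+\gamma)\cdot\mathrm{OPT}$. Its runtime is polynomial in the input size and $\log(1/\gamma)$.*

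For the same ratio, the violation in [10] is $\tilde O(m/\sqrt\gamma)$. In Theorem 1.4, the parameter $\gamma$ reflects only the accuracy of the sampler.

### 1.4 Notation

For a vector $z$ and an index set $S$, we write $z(S)=\sum_{i\in S}z_i$ and $z^S=\prod_{i\in S}z_i$. Inequalities and products of vectors are taken coordinatewise. The columns of $A$ indexed by $S$ form the matrix $A_S$, and $M_k$ is row $k$ of $M$. We let $\mathcal B(j,R)$ be the set of facilities within distance $R$ of client $j$.

### 1.5 Organization

Section 2 proves the inequality for Wachspress coordinates. Section 3 derives the rounding algorithm from it, and Section 4 gives two variants. Sections 5 and 6 treat knapsack median and knapsack center. Section 7 contains concentration bounds and the lower bound of Theorem 1.2.

## 2 A product inequality for Wachspress coordinates

Let $A$ be a real matrix of full row rank, with columns indexed by a finite set $I$. Assume that $L=\ker A$ contains no non-zero non-negative vector. Then, for each $z>0$, the set
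$$P(z)=\{x\in\mathbb R^I: x\ge0,\ Ax=Az\}$$
is a polytope with $z$ in its relative interior.

A *basis* is a set $S\subseteq I$ for which $A_S$ is square and invertible. Let $x_S(z)$ denote the unique solution of $Ax=Az$ which vanishes outside $S$.

Call a vector $u>0$ *generic* if $x_S(u)$ has support exactly $S$ for every basis $S$. For $i\in S$, coordinate $i$ of $x_S(u)$ is a linear form in $u$ in which $u_i$ has coefficient one. So genericity excludes only finitely many hyperplanes. For generic $u$, the vertices of $P(u)$ correspond bijectively to the bases in
$$\mathfrak B(u)=\{S: x_S(u)\ge0\}.$$

A generic $u$ is *compatible* with $z>0$ if $x_S(z)\ge0$ for all $S\in\mathfrak B(u)$. Any generic $u$ close enough to $z$ is compatible with it, since negative coordinates of the vectors $x_S(z)$ stay negative under small perturbations. The vector $u$ serves only to break ties when $P(z)$ is degenerate.

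For generic $u$ and $z\ge0$, define
$$Z_u(z)=\sum_{S\in\mathfrak B(u)}|\det A_S|\,z^S,\qquad V(z)=\max_{u\text{ generic}}Z_u(z).$$
There are finitely many families $\mathfrak B(u)$, so the maximum exists. For $z>0$, let $\pi_{u,z}$ be the distribution on $\mathfrak B(u)$ given by
$$\pi_{u,z}(S)=|\det A_S|\,z^S/Z_u(z).$$

**Theorem 2.1.** *Let $\mathcal G$ be a family of disjoint non-empty subsets of $I$ whose indicator vectors lie in the row space of $A$. Let $u$ be compatible with $z>0$, and let $S\sim\pi_{u,z}$. If $\lambda\in[0,1]^I$ equals $1$ outside $\bigcup\mathcal G$, then*
$$\mathbb E\Bigl[\prod_{i\in S}\lambda_i\Bigr]\le\prod_{G\in\mathcal G}\frac{\sum_{i\in G}\lambda_iz_i}{z(G)}.$$

Here is the idea. The left side equals $Z_u(\lambda z)/Z_u(z)$. The numerator is awkward, because it sums over the vertices of a polytope which need not contain $\lambda z$. We show that the sum can only grow if we move to the polytope which does contain $\lambda z$. We then raise the coordinates of $\lambda z$ back to those of $z$ one at a time, moving the polytope after each step. Each step needs only a bound on a single marginal, and unbiasedness supplies it.

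### 2.1 Proof of Theorem 2.1

For $z>0$ and $c\in L$, put
$$h_z(c)=\max_{x\in P(z)}\langle c,z-x\rangle,\qquad K(z)=\{c\in L:h_z(c)\le1\}.$$
Thus $K(z)$ is the polar body of $z-P(z)$ inside $L$. Since $P(z)$ contains the ball of radius $\min_iz_i$ about $z$ in $z+L$, we have $h_z(c)\ge\|c\|\min_iz_i$.

**Lemma 2.2.** *Let $u$ be compatible with $z>0$.*

*(a) $Z_u(z)=V(z)$.*

*(b) If $S\sim\pi_{u,z}$, then $\mathbb E[x_S(z)]=z$.*

*(c) Suppose $z$ is generic and $c$ is uniform in $K(z)$. Then the minimizer of $\langle c,x\rangle$ over $P(z)$ is almost surely unique, and its support has distribution $\pi_{z,z}$.*

Parts (b) and (c) are known properties of Wachspress coordinates [18, 11]; one computation gives all three parts. For a partition system with a single knapsack constraint, part (a) says that the zero-bias density [6] of the total weight peaks at the mean.

*Proof.* If $L=\{0\}$, the only basis is $I$ and the claims are trivial. Otherwise, let $\Pi$ be the orthogonal projection onto $L$. For a basis $S$, define the cone
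$$C_S=\{\Pi r: r\ge0,\ r_i=0\text{ for all }i\in S\}.$$
We need two standard facts.

First, $\Pi$ maps the coordinate subspace $\mathbb R^{I\setminus S}$ bijectively onto $L$, with Jacobian $\kappa|\det A_S|$, where $\kappa=\det(AA^{\top})^{-1/2}$. To see this, stack $(AA^\top)^{-1/2}A$ on an orthonormal basis of $L$. The result is an orthogonal matrix, so its complementary minors have equal absolute values.

Second, for any generic $u'$, the cones $C_S$ with $S\in\mathfrak B(u')$ cover $L$ and have disjoint interiors. Indeed, given $c\in L$, the vector $r\in\mathbb R^{I\setminus S}$ with $\Pi r=c$ is the vector of reduced costs of $c$ at $S$. The non-degenerate vertex $x_S(u')$ minimizes $\langle c,x\rangle$ over $P(u')$ if and only if $r\ge0$. It is the only minimizer if $r$ is positive outside $S$.

Now let $c=\Pi r\in C_S$, with $r\ge0$ vanishing on $S$. For $x\in P(z)$ we have $z-x\in L$, and so
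$$\langle c,z-x\rangle=\langle r,z\rangle-\langle r,x\rangle\le\langle r,z\rangle. \tag{1}$$
Hence $h_z(c)\le\langle r,z\rangle$. If $x_S(z)\ge0$, then $x=x_S(z)$ lies in $P(z)$ and attains equality in (1). Changing variables gives
$$\int_{C_S}e^{-h_z(c)}\,dc\ \ge\ \kappa|\det A_S|\prod_{i\notin S}\int_0^\infty e^{-r_iz_i}\,dr_i=\frac{\kappa}{z^I}\,|\det A_S|\,z^S, \tag{2}$$
with equality whenever $x_S(z)\ge0$.

Sum (2) over $S\in\mathfrak B(u')$. This yields
$$Z_{u'}(z)\le\frac{z^I}{\kappa}\int_Le^{-h_z(c)}\,dc$$
for every generic $u'$, with equality for $u'=u$. The right side does not depend on $u'$, which proves (a). It also shows that a vector $c$ with density proportional to $e^{-h_z}$ falls in $C_S$ with probability $\pi_{u,z}(S)$, for each $S\in\mathfrak B(u)$.

For (b), the function $e^{-h_z}$ is Lipschitz, and it and its gradient decay exponentially. So its gradient integrates to zero over $L$. On $C_S$ with $S\in\mathfrak B(u)$, we have $h_z(c)=\langle c,z-x_S(z)\rangle$. Therefore
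$$0=\int_L\nabla h_z(c)\,e^{-h_z(c)}\,dc=\sum_{S\in\mathfrak B(u)}\bigl(z-x_S(z)\bigr)\int_{C_S}e^{-h_z(c)}\,dc,$$
which is (b).

For (c), take $u=z$. Since $h_z$ is positively homogeneous, $\int_{C_S}e^{-h_z}=(\dim L)!\cdot\operatorname{vol}(C_S\cap K(z))$. So a uniform point of $K(z)$ lies in the interior of $C_S$ with probability $\pi_{z,z}(S)$. In that case $x_S(z)$ is the unique minimizer. ∎

**Lemma 2.3.** *Let $z>0$, let $i\in G\in\mathcal G$, and let $t\ge0$. With $e_i$ the $i$th unit vector,*
$$\frac{V(z+te_i)}{z(G)+t}\ \ge\ \frac{V(z)}{z(G)}.$$

*Proof.* Choose $u$ compatible with $z$, draw $S\sim\pi_{u,z}$, and let $X=x_S(z)$. We have $X\ge0$. Since the indicator of $G$ is in the row space of $A$, we also have $X(G)=z(G)$. So $X_i\le z(G)$ always, while $X_i=0$ if $i\notin S$. By Lemma 2.2(b),
$$z_i=\mathbb E[X_i]\le z(G)\Pr(i\in S).$$
The polynomial $Z_u$ has degree at most one in each variable. Thus
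$$V(z+te_i)\ge Z_u(z+te_i)=Z_u(z)\Bigl(1+\frac{t\Pr(i\in S)}{z_i}\Bigr)\ge Z_u(z)\Bigl(1+\frac t{z(G)}\Bigr).$$
Finally, $Z_u(z)=V(z)$ by Lemma 2.2(a). ∎

*Proof of Theorem 2.1.* By continuity we may assume $\lambda>0$. By Lemma 2.3, the ratio $V(z')/\prod_{G\in\mathcal G}z'(G)$ does not decrease when we raise a coordinate of $z'>0$ lying in $\bigcup\mathcal G$. We can pass from $\lambda z$ to $z$ by such steps. Together with Lemma 2.2(a), this gives
$$\mathbb E\Bigl[\prod_{i\in S}\lambda_i\Bigr]=\frac{Z_u(\lambda z)}{Z_u(z)}\le\frac{V(\lambda z)}{V(z)}\le\prod_{G\in\mathcal G}\frac{(\lambda z)(G)}{z(G)}.\qquad∎$$

## 3 Rounding knapsack-partition systems

Consider a system $(\mathcal G,M,y)$. Discard the items with $y_i=0$, and write $U=\{1,\dots,N\}$. Let the rows of $A$ be a maximal independent family among the block indicators and the rows of $M$. Then $A$ has at most $|\mathcal G|+m$ rows. Its row space contains the all-ones vector, so Section 2 applies with $I=U$.

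Let $z=y-(\eta,\eta^2,\dots,\eta^N)$. By Proposition A.1, for all sufficiently small $\eta>0$ the vector $z$ is generic and compatible with $y$, and $\mathfrak B(z)$ does not depend on $\eta$. The pair in Theorem 1.1 is
$$S\sim\pi_{z,y},\qquad \tilde Y=x_S(y). \tag{3}$$
We sample it as follows.

> **Algorithm 1.** WachspressRound$(\mathcal G,M,y,\epsilon)$
>
> 1. Choose $\eta$ sufficiently small, and form $z$.
> 2. Draw $c$ almost uniformly from $K(z)$.
> 3. Find a vertex of $P(z)$ minimizing $\langle c,x\rangle$, and let $S$ be its support.
> 4. Return $\tilde Y=x_S(y)$ and $S$.

### 3.1 Simple properties and runtime

**Proposition 3.1.** *The pair (3) satisfies (L2)–(L4). Moreover, for each row $M_k$, one can delete at most $m$ items from $S$ so that one item remains in each block and the remaining weight is at most $M_ky$.*

*Proof.* Compatibility gives $\tilde Y\in P(y)$, and hence (L3). Lemma 2.2(b) gives (L2). Property (L4) holds because $S$ is a basis.

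Since $\tilde Y(G)=1$, the set $S$ meets each block $G$. Keep the item of $S\cap G$ which is lightest for $M_k$. Its weight is at most the average $\sum_{i\in G}M_k(i)\tilde Y_i$. Summing over the blocks bounds the remaining weight by $M_k\tilde Y=M_ky$. ∎

This also proves the first half of Theorem 1.2.

**Proposition 3.2.** *Algorithm 1 can be implemented with the runtime and accuracy stated in Theorem 1.1.*

*Proof.* Let $\ell$ be the input size. Each weight $|\det A_S|\,y^S$ is a positive rational with $\operatorname{poly}(\ell)$ bits, and there are at most $2^N$ bases. So each $S\in\mathfrak B(z)$ has $\pi_{z,y}(S)\ge p$ for some $p=2^{-\operatorname{poly}(\ell)}$.

Take $\eta$ to be the smaller of the threshold in Proposition A.1 and $\epsilon\min_iy_i/(10N)$. Then $z^S/y^S\in[1-\epsilon/10,1]$ for all $S$. Hence $\pi_{z,z}(S)$ is within a factor $1\pm\epsilon/5$ of $\pi_{z,y}(S)$.

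The body $K(z)$ contains the ball of radius $1/\sqrt N$ about the origin of $L$, and it lies in the ball of radius $1/\min_iz_i$. Membership in $K(z)$ is decided by an LP. By Theorem A.2, line 2 can be run to total variation distance $\epsilon p/2$ within the stated time. Line 3 always returns a member of $\mathfrak B(z)$, and by Lemma 2.2(c) it returns $S$ with probability $\pi_{z,z}(S)\pm\epsilon p/2$. ∎

### 3.2 Property (L1): proof of Theorem 1.1

Apply Theorem 2.1 to the distribution (3). Since $y(G)=1$ for all blocks, we get
$$\mathbb E\Bigl[\prod_{i\in S}\lambda_i\Bigr]\le\prod_{G\in\mathcal G}\sum_{i\in G}\lambda_iy_i\qquad\text{for all }\lambda\in[0,1]^U. \tag{4}$$
Set $\lambda_i=0$ for $i\in W$ and $\lambda_i=1$ otherwise. The left side becomes $\Pr(S\cap W=\emptyset)$, and the right side becomes $Q(W,y)$. With Propositions 3.1 and 3.2, this proves Theorem 1.1. ∎

## 4 Variants of the rounding

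### 4.1 Knapsack constraints alone

Dependent rounding usually bounds the probability that a set of variables is all ones or all zeros. Mixed patterns are the difficulty addressed in [2, 10]. After setting aside $m$ coordinates, we can bound all patterns with no error.

**Corollary 4.1.** *Let $x\in[0,1]^U$ and let $M$ have $m$ rows. There are a random vector $\tilde X\in[0,1]^U$ and a random set $B$ of at most $m$ coordinates, such that $\mathbb E[\tilde X]=x$, $M\tilde X=Mx$, and $\tilde X$ is integral outside $B$. Furthermore, for all disjoint $J_1,J_0\subseteq U$,*
$$\Pr\bigl(B\cap(J_1\cup J_0)=\emptyset,\ \tilde X=1\text{ on }J_1,\ \tilde X=0\text{ on }J_0\bigr)\le\prod_{i\in J_1}x_i\prod_{i\in J_0}(1-x_i).$$

*Proof.* As in [10], form blocks $\{i,\bar i\}$, where the dummy item $\bar i$ has mass $1-x_i$ and weight zero. Apply Theorem 1.1. Let $\tilde X$ be the restriction of $\tilde Y$ to $U$, and let $B=\{i: \{i,\bar i\}\subseteq S\}$. The displayed event says that $S$ misses $W=J_0\cup\{\bar i:i\in J_1\}$. ∎

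### 4.2 Matroid constraints

For a matroid with no further constraints, swap rounding misses $W$ with probability at most $\prod_{i\in W}(1-y_i)$ [4]. With $m$ further constraints, the vertices of the LP are almost integral [7]. The next result obtains both kinds of guarantee from one distribution. We prove it as an existence statement.

**Theorem 4.2.** *Let $y$ lie in the base polytope of a matroid of rank $k$ on $U$, and let $M$ have $m$ rows. There are a random point $\tilde Y$ of the base polytope and a random set $S$ containing its support, such that $\mathbb E[\tilde Y]=y$, $M\tilde Y=My$, $|S|\le k+m$, and*
$$\Pr(S\cap W=\emptyset)\le\prod_{i\in W}(1-y_i)\qquad\text{for all }W\subseteq U.$$

*Proof.* Delete the elements with $y_i=0$. Call $F\subseteq U$ *tight* at $x$ if $x(F)=\operatorname{rk}(F)$. Consider the following equations:

- $Mx=My$;
- $x(F)=\operatorname{rk}(F)$ for each $F$ which is tight at $y$;
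- $x(F)+x_{s(F)}=\operatorname{rk}(F)$ for each other $F$, where $s(F)$ is a new slack coordinate.

Let $A$ be a row basis of this system, and extend $y$ by its slacks, so that $y>0$. As $U$ is tight, $\ker A$ contains no non-zero non-negative vector. Let $\mathcal G$ consist of the sets $\{i,s(\{i\})\}$ for $y_i<1$ and $\{i\}$ for $y_i=1$. Each of them has mass one.

Let $\varepsilon$ be a vector which is positive on $U$ and zero on the slacks, and put $z=y-\varepsilon$. Take $\varepsilon$ so small that $z>0$ and that $x_T(z)\ge0$ implies $x_T(y)\ge0$ for each basis $T$ of $A$. Choose $u$ compatible with $z$; it is then also compatible with $y$. Draw $T\sim\pi_{u,y}$, let $S=T\cap U$, and let $\tilde Y$ be the restriction of $x_T(y)$ to $U$. Theorem 2.1 and Lemma 2.2(b) give every claim except the bound on $|S|$.

For that bound, let $X$ be the restriction of $x_T(z)+\varepsilon$ to $U$. It is a strictly positive point of the base polytope. By the standard uncrossing lemma (see [7]), the indicators of the sets tight at $X$ are spanned by those of a chain of tight sets. Since $X>0$, the ranks increase strictly along the chain. So the span has dimension at most $k$.

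Suppose $|S|>k+m$. Then some $\delta\ne0$ supported on $S$ has $M\delta=0$ and $\delta(F)=0$ for every $F$ tight at $X$. Extend it by $\delta_{s(F)}=-\delta(F)$. Every set tight at $y$ is tight at $X$, so $A\delta=0$. If $s(F)\notin T$, then $F$ is tight at $X$, so $\delta$ is supported on $T$. This contradicts the invertibility of $A_T$. ∎

## 5 Pseudo-approximation for multi-knapsack median

Property (L1) lets us reuse any bound on connection distances that has been proved for independent selection.

**Proposition 5.1.** *Suppose each item of a knapsack-partition system is labeled by a set of facilities. Let $\mathcal S$ be the union of the labels of the items in $S$, and define $\mathcal S^{\mathrm{ind}}$ likewise for independent selection. Then, for every client $j$ and every $R\ge0$,*
$$\Pr\bigl(d(j,\mathcal S)>R\bigr)\le\Pr\bigl(d(j,\mathcal S^{\mathrm{ind}})>R\bigr).$$

*Proof.* Apply (L1) to the set of items whose label meets $\mathcal B(j,R)$. ∎

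We combine this with the algorithm of Charikar and Li [3], in the form given in [10].

**Proposition 5.2** ([3]; [10, Sections 6.1–6.2]). *Consider a solution to the standard LP for knapsack median, in which client $j$ has fractional connection cost $r_j$. One can construct in polynomial time a labeled knapsack-partition system with the following properties. Each label has at most two facilities, and the weight of an item is that of its label. The fractional vector meets all $m$ budgets. Each client has $\mathbb E[d(j,\mathcal S^{\mathrm{ind}})]\le3.25\,r_j$.*

*Proof of Theorem 1.4.* Solve the LP, and run Algorithm 1 on the system of Proposition 5.2 with $\epsilon=\gamma/4$. Integrating Proposition 5.1 over $R$, and allowing for the sampling error, gives
$$\mathbb E[d(j,\mathcal S)]\le3.25(1+\epsilon)r_j\le(3.25+\gamma)r_j$$
for each client. Also, $\sum_jr_j\le\mathrm{OPT}$. By Proposition 3.1, each budget is met after deleting at most $m$ items, and these carry at most $2m$ facilities. ∎

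## 6 The knapsack center problem

Throughout this section, let $\beta=e^{-1-1/(8n)}$. Since $n\ge2$, we have $1/3<\beta<1/e$. The gap between $\beta$ and $1/e$ will absorb our lower-order errors.

### 6.1 Rounding the center LP

Fix a radius $R$, a set of clients $\mathcal C_0$, and a set of facilities $\mathcal F_0$. Suppose that $y\in[0,1]^{\mathcal F_0}$ satisfies
$$y\bigl(\mathcal B(j,R)\cap\mathcal F_0\bigr)\ge1\qquad\text{for all }j\in\mathcal C_0. \tag{5}$$

We build a knapsack-partition system as in [10]. Split facilities into copies, so that each $j\in\mathcal C_0$ has a set $F_j$ of copies within distance $R$ with $y(F_j)=1$. Each client requires at most one split, so there are at most $2n$ copies. The blocks are a maximal disjoint subfamily of the sets $F_j$, together with a pair $\{i,\bar i\}$ for each remaining copy $i$. Here $\bar i$ is a weightless dummy of mass $1-y_i$. A set of items opens the facilities of its non-dummy members.

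**Proposition 6.1.** *A set of items which meets every block serves each $j\in\mathcal C_0$ within distance $3R$. If $S$ is the output of Algorithm 1 with $\epsilon=1/(8n)$, then $\Pr(d(j,S)>R)\le\beta$ for each $j\in\mathcal C_0$.*

*Proof.* By maximality, $F_j$ meets some block $F_{j'}$. The triangle inequality puts all of $F_{j'}$ within distance $3R$ of $j$.

Next, $F_j$ has mass one and meets at most $2n$ blocks. The AM–GM inequality gives
$$Q(F_j,y)\le\Bigl(1-\frac1{2n}\Bigr)^{2n}\le e^{-1-1/(4n)}.$$
So $S$ misses $F_j$ with probability at most $(1+\epsilon)e^{-1-1/(4n)}\le\beta$. ∎

### 6.2 Proof of Theorem 1.3(a)

Take $\mathcal C_0=\mathcal C$ and $\mathcal F_0=\mathcal F$. Let $R$ be the least client–facility distance for which (5) and $My\le\vec1$ have a common solution, so that $R\le\mathrm{OPT}$. Round this solution by Proposition 6.1. Each client has distance at most $3R$ and expected distance at most $(1+2\beta)R$. The output is an $m$-additive pseudo-solution by Proposition 3.1. ∎

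### 6.3 Proof of Theorem 1.3(b)

When $m=1$ there is just one surplus item. We pay for its removal by guessing three facilities, a device from budgeted coverage and submodular maximization [12, 16]. This gives a guarantee for a weighted average of the clients.

**Proposition 6.2.** *Let $m=1$, and let $a\ge0$ be client weights with $a(\mathcal C)=1$. In polynomial time, we can find a radius $R\le\mathrm{OPT}$ and a random feasible set $\mathcal S$, such that all clients are within distance $3R$ of $\mathcal S$ and*
$$\mathbb E\bigl[a(\{j:d(j,\mathcal S)>R\})\bigr]\le\beta.$$

*Proof.* For a client–facility distance $R$, let $f(X)=a(\{j:d(j,X)\le R\})$. For each $H\subseteq\mathcal F$ with $|H|\le3$, put
$$\mathcal C_0=\{j:d(j,H)>R\},\qquad\mathcal F_0=\{i\notin H: f(H\cup\{i\})-f(H)\le f(H)/3\}.$$
Call $(R,H)$ *admissible* if (5) and $My\le1-M(H)$ have a common solution.

There is an admissible pair with $R=\mathrm{OPT}$. To see this, order an optimal solution $O$ greedily with respect to $f$. Let $H$ consist of its first three facilities, or all of $O$ if $|O|\le3$. By submodularity, the gain of any $i\in O\setminus H$ over $H$ is at most each of the three greedy gains, which sum to $f(H)$. So $O\setminus H\subseteq\mathcal F_0$, and its indicator vector is a solution.

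By enumeration, find an admissible pair with least $R$. Round its solution to a set $S$ by Proposition 6.1. Delete at most one item from $S$ as in Proposition 3.1, and open the rest together with $H$. The result is feasible. Every block is still met, so all clients are served within distance $3R$.

Before the deletion, the clients at distance more than $R$ have expected weight at most $\beta\,a(\mathcal C_0)=\beta(1-f(H))$. The deleted item is a dummy or a copy of a facility in $\mathcal F_0$, so the deletion adds at most $f(H)/3$ to this weight. Since $\beta\ge1/3$, the total is at most $\beta$. ∎

As in [10], multiplicative weights turn this into a guarantee for each client. Let $\tau=1/(16n)$ and $v=\lceil3\tau^{-2}\ln n\rceil$.

> **Algorithm 2.** CenterLottery
>
> 1. Set $w_j=1$ for every client $j$.
> 2. For $k=1,\dots,v$: apply Proposition 6.2 with $a=w/w(\mathcal C)$ to get $R_k$ and $\mathcal S_k$. Then multiply $w_j$ by $1+\tau$ for each $j$ with $d(j,\mathcal S_k)>R_k$.
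> 3. Return one of $\mathcal S_1,\dots,\mathcal S_v$ uniformly at random.

The algorithm runs in polynomial time. Its output is feasible and has radius at most $3\cdot\mathrm{OPT}$.

Let $T_j$ count the rounds in which $w_j$ is raised. Conditional on the past, each round multiplies $w(\mathcal C)$ by at most $1+\tau\beta$ in expectation. Hence $\mathbb E[(1+\tau)^{T_j}]\le ne^{\tau\beta v}$. Using Jensen's inequality and $\ln n\le\tau^2\beta v$, we get
$$\mathbb E[T_j]\ln(1+\tau)\le\ln n+\tau\beta v\le\tau\beta v(1+\tau).$$
As $\ln(1+\tau)\ge\tau/(1+\tau)$, it follows that
$$\mathbb E[T_j]/v\le\beta(1+\tau)^2\le\beta e^{2\tau}=1/e.$$
Since $R_k\le\mathrm{OPT}$ in every round, client $j$ is farther than $\mathrm{OPT}$ from the output with probability at most $1/e$. Its expected distance is thus at most $(1+2/e)\cdot\mathrm{OPT}$. ∎

## 7 Further bounds

### 7.1 Concentration for a fully integral solution

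Some applications need exactly one item per block. For these, let $Y\in\{0,1\}^U$ be obtained by independent selection from the vector $\tilde Y$ of (3), so that $\mathbb E[Y]=y$. The analogous tail bounds in [10, Section 8] lose a factor which grows exponentially with a power of the deviation. Here the Chernoff bounds hold unchanged, after a shift by $m$.

**Theorem 7.1.** *Let $w\in[0,1]^U$ and $\mu=\langle w,y\rangle$. Then*
$$\Pr\bigl(\langle w,Y\rangle\ge(1+\delta)\mu+m\bigr)\le\Bigl(\frac{e^{\delta}}{(1+\delta)^{1+\delta}}\Bigr)^{\mu}\qquad\text{for }\delta>0,$$
$$\Pr\bigl(\langle w,Y\rangle\le(1-\delta)\mu-m\bigr)\le\Bigl(\frac{e^{-\delta}}{(1-\delta)^{1-\delta}}\Bigr)^{\mu}\qquad\text{for }0<\delta<1.$$

*Proof.* The support of $Y$ is a subset of $S$ which omits at most $m$ items. So $w(S)-m\le\langle w,Y\rangle\le w(S)$. For real $s$, convexity gives $e^{sw_i}\le1+w_i(e^s-1)$, and hence
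$$\phi(s):=\prod_{G\in\mathcal G}\sum_{i\in G}y_ie^{sw_i}\le e^{\mu(e^s-1)}.$$

For $s\le0$, inequality (4) with $\lambda_i=e^{sw_i}$ gives $\mathbb E[e^{sw(S)}]\le\phi(s)$. For $s\ge0$, use $\lambda_i=e^{s(w_i-1)}$ together with (L4):
$$\mathbb E[e^{sw(S)}]\le e^{s(|\mathcal G|+m)}\,\mathbb E\Bigl[\prod_{i\in S}\lambda_i\Bigr]\le e^{sm}\phi(s).$$
Now apply Markov's inequality, with $s=\ln(1+\delta)$ for the upper tail and $s=\ln(1-\delta)$ for the lower tail. ∎

### 7.2 The lower bound in Theorem 1.2

We may assume $m\ge3$. Let $g=\lfloor(m-1)/2\rfloor$ and $k=2g^3$. The system has $g$ groups of $k$ blocks. Each block has a red item and a blue item, both of mass $1/2$. Each group has a budget of $k/2$ red items and a budget of $k/2$ blue items. One further budget limits the total number of items to $gk$. There are $2g+1\le m$ budgets, and $y$ meets all of them.

Let $S$ be a random $q$-additive pseudo-solution which satisfies (L1) for $|W|=2$. Taking $W$ to be a block shows that $S$ meets every block.

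Fix a group. Let $N_r$, $N_b$ and $D$ count its blocks in which $S$ has only the red item, only the blue item, and both items. The two budgets of the group give $N_r+D\le k/2+q$ and $N_b+D\le k/2+q$. Since $N_r+N_b+D=k$, both $N_r$ and $N_b$ lie within $q$ of $k/2$. So
$$4N_rN_b=(k-D)^2-(N_r-N_b)^2\ge k^2-2kD-4q^2.$$

On the other hand, apply (L1) to the blue item of one block and the red item of another. Summing over ordered pairs of distinct blocks in the group gives $4\,\mathbb E[N_rN_b]\le k(k-1)$. Comparing the two bounds, we get
$$\mathbb E[D]\ge\frac12-\frac{2q^2}k.$$

The last budget allows at most $q$ doubled blocks in total. Therefore $q\ge g/2-2gq^2/k$. If $q<g/2$, the subtracted term is less than $1/4$. But $q$ is an integer, so $q<g/2$ implies $q\le g/2-1/2$, a contradiction. Hence $q\ge g/2\ge(m-2)/4$. ∎

## Appendix A: Technical lemmas

**Proposition A.1.** *In the setting of Section 3, there is $\eta_0>0$ with the following property. For $0<\eta\le\eta_0$, the vector $z=y-(\eta,\dots,\eta^N)$ is generic and compatible with $y$, and $\mathfrak B(z)$ does not depend on $\eta$. For rational input of size $\ell$, one can take $\eta_0=2^{-\operatorname{poly}(\ell)}$.*

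*Proof.* Take $\eta_0<\min_iy_i$, so that $z>0$. For a basis $S$ and $i\in S$,
$$\bigl(x_S(z)\bigr)_i=\bigl(x_S(y)\bigr)_i-\sum_{j=1}^N(A_S^{-1}A)_{ij}\,\eta^j.$$
This polynomial in $\eta$ is non-zero, because $\eta^i$ has coefficient $-1$. For small $\eta$, it has the sign of its lowest non-zero coefficient. In particular it does not vanish, its sign is fixed, and it is negative whenever $(x_S(y))_i<0$.

For rational input, Cramer's rule shows that all the coefficients have $\operatorname{poly}(\ell)$ bits. This gives the bound on $\eta_0$. ∎

We also use the following standard sampling theorem. It combines ellipsoidal rounding [8] with the mixing bound for hit-and-run [13].

**Theorem A.2.** *Let $K\subseteq\mathbb R^k$ be a convex body given by a membership oracle. Suppose that $K$ contains the ball of radius $R_0$ about the origin and lies in the ball of radius $R_1$. Then one can sample a point within total variation distance $\delta$ of the uniform distribution on $K$, in time polynomial in $k$, $\log(R_1/R_0)$ and $\log(1/\delta)$.*
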